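\documentclass[11pt,oneside]{article}
\usepackage{geometry,amsmath,amsthm,amssymb}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lemm}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{coro}{Corollary}[section]
\newtheorem{notation}{Notation}[section]
\newtheorem{assumption}{Assumption}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\KL}{\mathrm{KL}}
\title{Dimension-free minimax rates of least squares contrasts for stochastic differential equations driven by fractional Brownian motions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\noindent{\small\textbf{\textit{Keywords---}} fractional Brownian motion, least squares contrast, goodness-of-fit test, quadratic functional, minimax rate}

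\section{Introduction}

Let $X$ solve the $d$-dimensional stochastic differential equation
\begin{equation}\label{SDE}
X_t=\int_0^t b(X_s)\,ds+B_t,\qquad t\in[0,T],
\end{equation}
in which $B$ is a fractional Brownian motion with known Hurst index $H\in[1/2,1)$ and $b$ is an unknown dissipative gradient field of H\"older regularity $\beta\ge1$.

We ask two questions as $T\to\infty$. How small a departure from the fractional Ornstein--Uhlenbeck drift $-\lambda x$ can be detected? How accurately can the mean squared drift be estimated?

For independent observations, the answers to such questions deteriorate with the dimension. The separation rate for testing in $L^2$ is $T^{-2\beta/(4\beta+d)}$ (Ingster and Suslina \cite{IS}), and quadratic functionals are estimated at rate $T^{-4\beta/(4\beta+d)}\vee T^{-1/2}$ (Bickel and Ritov \cite{BR}, Birg\'e and Massart \cite{BM}). When $H=1/2$, Dalalyan and Rei{\ss} \cite{DR} proved that a gradient diffusion is locally equivalent to a white noise model if $\beta$ is large compared with $d$, and left the remaining cases open. Brutsche and Rohde \cite{BRo} constructed minimax tests for ergodic diffusions against pointwise deviations of the drift.

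For $H>1/2$, nonparametric estimators of the drift and of the stationary density were studied by Saussereau \cite{Sau}, Comte and Marie \cite{CM} and Amorino {\it et al.} \cite{ANPS}. We know of no minimax result on either of our questions. In the parametric setting, Neuenkirch and Tindel \cite{NT} introduced a least squares contrast from which the variance of the noise is subtracted. At a candidate drift $b_0$, it converges to the difference of the stationary means of $|b_0|^2$ and $|b|^2$. Shimizu and Nakajima \cite{SN} found that, with $n$ observations at step $h$, the resulting estimator has rate $\sqrt n\,h^{2-2H}$, $\sqrt{n/\log n}\,h^{2-2H}$ or $(nh)^{2-2H}$, according as $H<3/4$, $H=3/4$ or $H>3/4$. All three are slower than the rate $\sqrt{nh}$ in the LAN property of Liu {\it et al.} \cite{LNT}.

We show that these three rates are the optimal ones in high-dimensional nonparametric problems. A corrected contrast, computed at a suitable lag, answers both questions at rates that do not depend on $d$. Matching lower bounds hold for $d>4\beta+4/H-4$, and for every $d$ if $H>3/4$. For example, if $b$ is Lipschitz and $H<3/4$, the minimax separation rate is $T^{-H/3}$ in every dimension $d\ge4/H$. For $H=1/2$ we find the rate in all dimensions. It agrees with the white noise rate exactly when $d\le4\beta+4$.

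The limit of the contrast in \cite{NT} is not a distance, so it does not give a consistent test. Our main tool is an exact identity which turns it into a positive quadratic form in $b-b_0$. The correction comes from the potential theory of the Riesz kernel. The lower bounds rest on an estimate of relative entropy in terms of the time that the path spends in small cubes.

Several ingredients have earlier sources. The use of the chain rule for gradient drifts is taken from \cite{NT}, and priors with random signs go back to Ingster \cite{IS}. In regression with known noise variance, the residual sum of squares gives a test with the dimension-free rate $n^{-1/4}$; see Ingster {\it et al.} \cite{ITV}. For $H=1/2$, the relation between the curvature of the mean squared displacement and the variance of the force is known in physics; see Di Terlizzi {\it et al.} \cite{DT}.

\section{Main results}

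Fix constants $0<\mu<\lambda<L$ and $\beta\ge1$, and put $b_0(x)=-\lambda x$. The law of \eqref{SDE} is denoted by $P_b$.

\begin{notation}
We write $x\lesssim y$ if $x\le Cy$ with $C$ depending only on $d,H,\beta,\mu,\lambda,L$, and $x\asymp y$ if also $y\lesssim x$. The norm of $L^2(K)$, $K=[0,1]^d$, is $\|\cdot\|_K$. For $H>1/2$ let $\gamma(u)=H(2H-1)|u|^{2H-2}$. For $H=1/2$ let $\gamma$ be the Dirac mass at $0$, half of which is counted when $0$ is an endpoint of the range of integration.
\end{notation}

\begin{assumption}\label{A1}
We have $b=\nabla U$ with $U\in C^2(\R^d)$, $|b(0)|\le L$ and $-LI\le\nabla b\le-\mu I$. If $\beta>1$ and $k$ is the largest integer smaller than $\beta$, the derivatives of $b$ of orders $2,\dots,k$ are bounded by $L$, and those of order $k$ are $(\beta-k)$-H\"older with constant $L$.
\end{assumption}

Let $\cB_\beta$ be the class of these drifts. The next condition is needed only for the lower bounds.

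\begin{assumption}\label{A2}
With $d_*=4\beta+4/H-4$, one of the following holds: $H<3/4$ and $d\ge d_*$; $H=3/4$ and $d>d_*$; or $H>3/4$.
\end{assumption}

The test is based on the residual path $Y_t=X_t+\lambda\int_0^tX_s\,ds$, which equals $B_t$ under $P_{b_0}$. For an even kernel $G$ with Fourier transform $\hat G$, set
\begin{equation}\label{Q}
Q_G(Y)=\frac1{2\pi T}\int_\R\hat G(\omega)\left\{\Big|\int_0^Te^{i\omega t}dY_t\Big|^2-E\Big|\int_0^Te^{i\omega t}dB_t\Big|^2\right\}d\omega .
\end{equation}
This is $T^{-1}\iint G(v-t)\,dY_v\cdot dY_t$ minus its mean under $P_{b_0}$. We use three kernels:
\[
\Lambda_h(u)=\frac{(h-|u|)_+}{h^2},\qquad e_\lambda(u)=\lambda e^{-\lambda|u|},\qquad q(u)=\lambda\int_0^\infty e^{-\lambda v}g(u/v)\frac{dv}v .
\]
Here $0<h\le1$. For $H=1/2$ we take $g=0$. For $H>1/2$, $g$ is the probability density proportional to
\begin{equation}\label{g}
\int_0^\infty\frac{|1-y|^{2H-2}-(1+y)^{2H-2}}{(|u|+y)^{2H}}\,dy .
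\end{equation}
Up to boundary terms, $Q_{\Lambda_h}(Y)$ equals $(Th^2)^{-1}\int(|Y_{t+h}-Y_t|^2-dh^{2H})\,dt$, the least squares contrast at lag $h$. The test statistic is
\[
S_T=\frac{|Y_T|^2}{T^2}-\kappa_hQ_{\Lambda_h}(Y)-Q_q(Y)+Q_{e_\lambda}(Y),\qquad
\kappa_h=\frac{\int_0^\infty e^{-\lambda u}\gamma(u)\,du}{\int_0^\infty e^{-\lambda u}(\gamma*\Lambda_h)(u)\,du}.
\]

Taking the infimum over all tests $\phi$ based on $(X_t)_{t\le T}$, define
\[
\mathcal R_T(\rho)=\inf_\phi\Big\{P_{b_0}(\phi=1)+\sup_{b\in\cB_\beta,\ \|b-b_0\|_K\ge\rho}P_b(\phi=0)\Big\}.
\]
Our rates are expressed through
\[
r_T=\begin{cases}
T^{-2\beta H/(4\beta H+3-4H)},&H\in[1/2,3/4),\\
\sqrt{\log T/T},&H=3/4,\\
T^{2H-2},&H\in(3/4,1).
\end{cases}
\]

\begin{theo}\label{test}
\begin{enumerate}
\item[(i)] In every dimension,
\[
\lim_{M\to\infty}\limsup_{T\to\infty}\mathcal R_T(M\sqrt{r_T})=0 .
\]
Any prescribed error level is reached by rejecting when $S_T>Mr_T$, with $h=\eta\,r_T^{1/(2\beta H)}$, $\eta$ small and $M$ large.
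\item[(ii)] Under Assumption \ref{A2},
\[
\lim_{M\to0}\liminf_{T\to\infty}\mathcal R_T(M\sqrt{r_T})=1 .
\]
\end{enumerate}
\end{theo}

A sequence with both properties of $\sqrt{r_T}$ is called the minimax separation rate. The value of $\lambda$ need not be known.

\begin{coro}\label{comp}
Let $I\subset(\mu,L)$ be a compact interval. Both limits in Theorem \ref{test} hold for the composite null hypothesis $\{b(x)=-\lambda x:\lambda\in I\}$, the separation being the $\|\cdot\|_K$-distance to this set.
\end{coro}

We turn to the mean squared drift along the observed path,
\[
F_T(b)=\frac1T\int_0^T|b(X_t)|^2dt .
\]
Suppose that $X$ is observed only at $t_k=k\Delta$, $0\le k\le n$, with $T=n\Delta$. For a lag $h=m\Delta$, put
\[
\hat F_n=\frac1{nh^2}\sum_{k=0}^{n-m}\left(dh^{2H}-|X_{t_{k+m}}-X_{t_k}|^2\right).
\]
For $m=1$, $-\hat F_n$ is the contrast of \cite{NT,SN} evaluated at the zero drift.

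\begin{theo}\label{est}
Let $\beta=1$, so that $r_T=T^{-2H/3}$ for $H<3/4$.
\begin{enumerate}
\item[(i)] If $\Delta\lesssim T^{-2/3}$ and $h\asymp T^{-1/3}$, then in every dimension
\[
\sup_{b\in\cB_1}E_b|\hat F_n-F_T(b)|\lesssim r_T .
\]
\item[(ii)] Under Assumption \ref{A2}, for large $T$, every estimator $\tilde F$ based on the continuous record $(X_t)_{t\le T}$ satisfies
\[
\sup_{b\in\cB_1}E_b|\tilde F-F_T(b)|\gtrsim r_T .
\]
\end{enumerate}
\end{theo}

By \eqref{conc} below, $F_T(b)$ is within $O(T^{H-1})$ of the stationary mean of $|b|^2$ in $L^1(\Omega)$. Hence, for $H<3/5$, Theorem \ref{est} also holds for that mean. For $H=1/2$ it is a quarter of the Fisher information of the stationary density, which is therefore estimated at rate $T^{-1/3}$, optimally for $d\ge8$.

\begin{theo}\label{bm}
If $H=1/2$, then for all $d\ge1$ and $\beta\ge1$ the minimax separation rate is
\[
T^{-2\beta/(4\beta+\min\{d,\,4\beta+4\})}.
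\]
\end{theo}

Only the exponents are free of the dimension; the constants may depend on it. We do not determine the separation rate when $1/2<H\le3/4$ and Assumption \ref{A2} fails, and we do not treat nonlinear null hypotheses.

\section{Ergodic estimates}

Let $B$ be two-sided and put $a=H-1/2$. Write $\|\varphi\|_s^2=(2\pi)^{-1}\int|\omega|^{2s}|\hat\varphi|^2d\omega$. The Cameron--Martin norm of the shift $\int_0^\cdot\varphi$ is a constant multiple of $\|\varphi\|_a$. Its dual is the norm of the space $\cH$ of Wiener integrands, $\|k\|_\cH^2=\iint k(s)k(t)\gamma(t-s)\,ds\,dt$. We use the Slobodeckij formula and Hardy's inequality:
\begin{equation}\label{sob}
\|\varphi\|_s^2=C_s\iint\frac{|\varphi(t)-\varphi(v)|^2}{|t-v|^{1+2s}}\,dt\,dv\quad(0<s<1),\qquad
\sup_{t_0}\int\frac{|\varphi(t)|^2}{|t-t_0|^{2a}}\,dt\lesssim\|\varphi\|_a^2 .
\end{equation}
For Gaussian concentration and the Poincar\'e inequality see \cite{Bog}. For the Malliavin derivative $D$ and its adjoint $D^*$ see \cite{Nua}.

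The following facts are from \cite{GKN,NT}. They follow by comparison with the fractional Ornstein--Uhlenbeck process, which also shows that the constants are uniform over $\cB_1$.

\begin{prop}\label{mom}
There is a stationary solution $(\bar X_t)_{t\in\R}$, with $\bar X_t$ a function of the increments of $B$ before $t$, such that $|X_t-\bar X_t|\le e^{-\mu t}|\bar X_0|$ for $t\ge0$. For each $p\ge1$, we have $E|X_t|^p\le C_p$ and $E|X_t-X_s|^p\le C_p|t-s|^{pH}$, and likewise for $\bar X$.
\end{prop}

For $0\le s\le t$ we have $D_sX_t=J_{s,t}$, where $\partial_tJ_{s,t}=\nabla b(X_t)J_{s,t}$ and $J_{s,s}=I$. In operator norm,
\begin{equation}\label{J}
|J_{s,t}|\le e^{-\mu(t-s)},\qquad|J_{s,t}-I|\le L(t-s).
\end{equation}
The same holds for $\bar X$ and all $s\le t$.

\begin{lemm}\label{lconc}
Let $Z$ be a function of the path of $\bar X$ on an interval of length $\ell\ge1$ that is $1$-Lipschitz for $\ell^{-1/2}\|\cdot\|_{L^2}$. Then $P(|Z-EZ|>x)\le2\exp(-c\ell^{2-2H}x^2)$ with $c\gtrsim1$.

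In particular, let $f$ have Lipschitz constant $\lesssim1$, and let $\cN\lesssim T^{-1/2}\|\cdot\|_{L^2(0,T)}$ be a seminorm. Then
\begin{equation}\label{conc}
E\big(\cN(f(X))-z\big)^2\lesssim T^{2H-2},\qquad\text{where } z=\big(E\,\cN(f(\bar X))^2\big)^{1/2}.
\end{equation}
\end{lemm}

\begin{proof}
Shifting $B$ by $\int_0^\cdot\varphi$ changes $\bar X_t$ by at most $\int_0^\infty e^{-\mu u}|\varphi(t-u)|\,du$. By Hardy's inequality, the $L^2$ norm of $\varphi$ on any interval of length $\ell$ is $\lesssim\ell^a\|\varphi\|_a$. So $Z$ is Lipschitz along Cameron--Martin shifts with constant $\lesssim\ell^{H-1}$, and Gaussian concentration applies. Replacing $\bar X$ by $X$ changes $\cN(f(\cdot))$ by $\lesssim T^{-1/2}|\bar X_0|$, which gives \eqref{conc}.
\end{proof}

The test will control the following quantity, defined for $f=b-b_0$:
\[
\cE(f)=|Ef(\bar X_0)|^2+\int_1^\infty\frac{V(r)}{r^2}\,dr,\qquad V(r)=E|f(\bar X_r)-f(\bar X_0)|^2 .
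\]

\begin{lemm}\label{coer}
For $b\in\cB_\beta$ and $0<\delta\le1$,
\[
\|f\|_K^2\lesssim\cE(f),\qquad
\delta^2E\big(|f|^2+|\nabla f|^2\big)(\bar X_0)\lesssim\cE(f)+\delta^{2\beta}.
\]
\end{lemm}

\begin{proof}
Fix $r\ge1$. Let $\varphi\ge0$ be a translate of a fixed smooth function, supported in $(r-\min\{1,1/(2L)\},r)$, whose primitive has Cameron--Martin norm one. Write $B=B'+\zeta\int_0^\cdot\varphi$, with $\zeta\sim N(0,I)$ independent of $B'$. Given $B'$, the variable $\bar X_0$ is fixed, and $\bar X_r=\Psi(\zeta)$ with $\nabla\Psi=\int J_{s,r}\varphi(s)\,ds$. By \eqref{J}, $\nabla\Psi/\int\varphi$ is within $1/2$ of $I$. Thus $\Psi$ is a bi-Lipschitz diffeomorphism of $\R^d$ with deterministic constants, and the conditional density of $\bar X_r$ satisfies
\begin{equation}\label{dens}
p(y)\asymp\exp\big(-|\Psi^{-1}(y)|^2/2\big).
\end{equation}

Choose a constant $R\ge\sqrt d+2\sup_bE|\bar X_0|+2$. Let $\mathcal O$ be the centered ball of radius $R$, and let $f_\mathcal{O}$ be the Lebesgue average of $f$ over it. Since $E|\Psi(0)|\lesssim1$, \eqref{dens} gives $E\inf_\mathcal{O}p\gtrsim1$. Hence $V(r)\gtrsim\int_\mathcal{O}|f-f_\mathcal{O}|^2$ for all $r\ge1$. As $p$ is also bounded,
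\begin{equation}\label{ball}
E\big[|f(\bar X_r)-f_\mathcal{O}|^2;\ \bar X_r\in\mathcal O\big]\lesssim\int_\mathcal{O}|f-f_\mathcal{O}|^2\lesssim\cE(f).
\end{equation}

To bound $f_\mathcal{O}$, consider for $k=1,2,4,\dots$ the events $A_k=\{k^{-1}\int_k^{2k}|\bar X_r|\,dr\le R/2\}$, and put $A_{1/2}=\emptyset$. Lemma \ref{lconc} gives $P(A_k^c)\le2\exp(-ck^{2-2H})$. On $A_k$, we have $\bar X_r\in\mathcal O$ for at least half of the times $r\in[k,2k]$. Averaging over these times and using \eqref{ball},
\[
E\big[|f(\bar X_0)-f_\mathcal{O}|^2;\ A_k\big]\lesssim\frac1k\int_k^{2k}V(r)\,dr+\cE(f)\lesssim k\,\cE(f).
\]
Splitting according to the first $A_k$ that occurs, we obtain
\[
E|f(\bar X_0)-f_\mathcal{O}|\lesssim\sum_k\big(k\,\cE(f)\,P(A_{k/2}^c)\big)^{1/2}\lesssim\cE(f)^{1/2}.
\]
So $|f_\mathcal{O}|^2\lesssim\cE(f)$, and \eqref{ball} yields the first inequality.

The second is trivial for $\beta=1$. For $\beta>1$, Taylor's formula and the equivalence of norms on polynomials give, for all $x,w\in\R^d$,
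\[
\delta^2|\nabla f(x)|^2\lesssim\delta^{-d}\int_{|y-x|\le\delta}|f(y)-w|^2dy+\delta^{2\beta}.
\]
Take $w=f(\bar X_0)$ and integrate against $p(x)$ over $\{|\Psi^{-1}(x)|\le1/\delta\}$. On this set \eqref{dens} gives $p(x)\lesssim p(y)$ whenever $|y-x|\le\delta$. The complement has probability $\lesssim\delta^{2\beta}$. Therefore $\delta^2E|\nabla f(\bar X_r)|^2\lesssim V(r)+\delta^{2\beta}$, and we average over $r\in[1,2]$. Finally, the Gaussian Poincar\'e inequality and \eqref{J} give $E|f(\bar X_0)|^2\lesssim|Ef(\bar X_0)|^2+E|\nabla f(\bar X_0)|^2$.
\end{proof}

\section{Proofs}

We begin with the property for which $q$ was chosen. Seen from the past, a symmetric average of the noise with weight $q$ has the same covariances as an exponential average of the future noise.

\begin{lemm}\label{lq}
Let $H>1/2$. Then $q$ is an even probability density with $\hat q\ge0$. It satisfies $q(u)\lesssim|u|^{-2H}$ for all $u$, and $q(u)\gtrsim|u|^{-2H}$ for $|u|\ge1$. Moreover,
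\begin{equation}\label{bal}
(q*\gamma)(u)=\lambda\int_0^\infty e^{-\lambda v}\gamma(|u|+v)\,dv .
\end{equation}
\end{lemm}

\begin{proof}
Put $\alpha=2H-1\in(0,1)$. For a suitable $C_\alpha>0$, the fractional Laplacian
\[
\mathcal Ak(u)=C_\alpha\int_\R\frac{k(u)-k(y)}{|u-y|^{1+\alpha}}\,dy
\]
has fundamental solution $|u|^{\alpha-1}$; see \cite{Lan}. Let $k(u)=(1+|u|)^{\alpha-1}$ and $k_1(u)=|1+u|^{\alpha-1}$. On $(0,\infty)$ we have $k=k_1$ and $\mathcal Ak_1=0$, so $\mathcal Ak=\mathcal A(k-k_1)$ there. It follows that $\mathcal Ak$ is $C_\alpha$ times \eqref{g}. The numerator in \eqref{g} is positive, integrable and $O(y)$ at zero. Hence $\mathcal Ak\asymp(1+|u|)^{-2H}$.

The function $\mathcal Ak*|\cdot|^{\alpha-1}-k$ vanishes at infinity and is annihilated by $\mathcal A$, so it is zero. Multiplying it by $|u|^{1-\alpha}$ and letting $u\to\infty$ shows that $\int\mathcal Ak=1$. Thus $g=\mathcal Ak$, and by scaling $(v^{-1}g(\cdot/v)*\gamma)(u)=\gamma(|u|+v)$. Integration in $v$ gives \eqref{bal} and the bounds on $q$. Since $g$ is even, and decreasing and convex on $(0,\infty)$, P\'olya's criterion gives $\hat g\ge0$, and so $\hat q\ge0$.
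\end{proof}

Each of the three kernels used in \eqref{Q} thus has $\hat G\ge0$ and $G*\gamma$ bounded, so the integral converges almost surely.

We treat testing and estimation together, as two cases.
\begin{itemize}
\item[(T)] $\lambda$, $q$ and $\kappa_h$ are as in Section 2, $\Lambda(v,t)=\Lambda_h(v-t)$, and $\Delta=0$.
\item[(E)] $\lambda$ and $q$ are replaced by $0$, $\kappa_h$ is replaced by $1$, and
\[
\Lambda(v,t)=\Delta h^{-2}\,\#\{0\le k\le n-m:\ v,t\in[t_k,t_k+h)\}.
\]
Then $Y=X$, and the centered quadratic form with kernel $\Lambda$ is $Q_\Lambda(X)=-\hat F_n$.
\end{itemize}
In both cases $\Lambda$ is symmetric, $0\le\Lambda\le h^{-1}1_{|v-t|\le h}$, and $\int_0^T\Lambda(v,t)\,dv\le1$. For $t\in[h,T-h]$ this integral equals $1$, and $|\Lambda(v,t)-\Lambda_h(v-t)|\le\Delta h^{-2}$.

Regard all kernels as operators on $L^2(0,T)$, with scalar product $\langle\cdot,\cdot\rangle$. Put $G=\kappa_h\Lambda+q-e_\lambda$, $f(x)=b(x)+\lambda x$, $f_t=f(X_t)$, and
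\[
N^2=\frac1T\int_0^TE\big(|f|^2+|\nabla f|^2\big)(X_t)\,dt\lesssim1,\qquad
v_T(h)^2=\frac1T\int_0^T(h+u)^{4H-4}du .
\]
Note that $v_T(h)\gtrsim T^{-1/2}\vee T^{2H-2}$. With $n=T/h$, $1/v_T(h)$ has the order of the rate in \cite{SN}.

\begin{lemm}\label{key}
In both cases, for $b\in\cB_1$, $T\ge2$ and $h\le1$,
\[
-Q_G(Y)=\frac1T\langle f,(1-q)f\rangle+\frac1T\langle f,(1-\Lambda)f\rangle+W,
\]
where $E|W|\lesssim v_T(h)+h^{2H}N^2+\Delta h^{2H-2}$.
\end{lemm}

\begin{proof}
For a kernel $k$, write $[k]=\int_0^Tf_t\cdot\big(\int_0^Tk(v,t)\,dB_v\big)dt$. Let $[1]=\int_0^Tf_t\circ dB_t$, a Young integral for $H>1/2$ and a Stratonovich integral for $H=1/2$. Split $e_\lambda(v-t)=e^+(v,t)+e^-(v,t)$ into the parts $v>t$ and $v<t$. Since $dY=f_t\,dt+dB$,
\[
TQ_G(Y)=TQ_G(B)+2[G]+\langle f,Gf\rangle .
\]
Write $f=\nabla\Phi$ with $\Phi(0)=0$. The chain rule and $X_t=\int_0^te^{-\lambda(t-v)}dY_v$ give
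\[
\Phi(X_T)=[1]-[e^-]+\langle f,f\rangle-\tfrac12\langle f,e_\lambda f\rangle .
\]
Combining the two identities, we find
\begin{equation}\label{W}
TW=-TQ_G(B)-2\Phi(X_T)+(1-\kappa_h)\langle f,\Lambda f\rangle+2\big([1]-\kappa_h[\Lambda]\big)+2\big([e^+]-[q]\big).
\end{equation}

\emph{Step 1: the first three terms.} Let $\nu_0=\gamma-\gamma*\Lambda_h$, and let $\Gamma(u)=H\operatorname{sgn}(u)|u|^{2H-1}$ be the odd primitive of $\gamma$. Then $\int_0^u\nu_0=(\Gamma-\Gamma*\Lambda_h)(u)\to0$ as $u\to\infty$. Also $|\nu_0(u)|\lesssim h^2u^{2H-4}$ for $u\ge2h$. With scaling, this gives
\[
\int_0^\infty\nu_0(u)\,du=0,\qquad\int_0^\infty u|\nu_0(u)|\,du\lesssim h^{2H}.
\]
The denominator of $\kappa_h$ is at least $e^{-2\lambda}\Gamma(1)$, so $|\kappa_h-1|\lesssim h^{2H}$. Consequently $\nu=\gamma-\kappa_h\gamma*\Lambda_h$ satisfies, in both cases,
\begin{equation}\label{nu}
\int_0^\infty e^{-\lambda u}\nu(u)\,du=0,\qquad\int_0^\infty ue^{-(\lambda\wedge\mu)u}|\nu(u)|\,du\lesssim h^{2H}.
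\end{equation}

The third term in \eqref{W} has absolute mean $\lesssim Th^{2H}N^2$, and $E|\Phi(X_T)|\lesssim1$. By \eqref{bal}, $\int|G(t,v)|\gamma(v-t')\,dv\lesssim(h+|t-t'|)^{2H-2}$. The variance formula for a Gaussian quadratic form therefore yields
\[
EQ_G(B)^2\lesssim T^{-2}\iint_{[0,T]^2}(h+|t-t'|)^{4H-4}dt\,dt'\lesssim v_T(h)^2 .
\]

It remains to treat the brackets. Let
\[
R_t(s)=\operatorname{tr}\big(\nabla f(X_t)J_{s,t}\big),\qquad\tau_t(v)=\int_0^tR_t(s)\gamma(v-s)\,ds .
\]
Each bracket is a divergence plus a trace (\cite{Nua}, Propositions 1.3.3 and 5.2.3):
\[
[k]=D^*(kf)+\iint_{[0,T]^2}k(v,t)\tau_t(v)\,dv\,dt,\qquad[1]=D^*f+\int_0^T\tau_t(t)\,dt .
\]
Since $|R_t(s)|\lesssim e^{-\mu(t-s)}$,
\begin{equation}\label{tau}
|\tau_t(v)|\lesssim(1+|v-t|)^{2H-2},\qquad|\tau_t(v)-\tau_t(t)|\lesssim|v-t|^{2H-1}.
\end{equation}

\emph{Step 2: the divergences.} For a deterministic operator $A:L^2(0,T)\to\cH$,
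\[
E\,D^*(Af)^2\le\|A\|^2\int_0^TE\big(|f_t|^2+\|Df_t\|_\cH^2\big)dt\lesssim\|A\|^2TN^2 .
\]
We claim that $\|1-k\|\lesssim1$ for $k=\Lambda$, and in case (T) also for $k=q$ and $k=e^+$. This is clear for $H=1/2$. For $H>1/2$, put $\sigma(t)=1-\int_0^Tk(v,t)\,dv\in[0,1]$. Then $0\le k(v,t)\lesssim|v-t|^{-1-2a}$ and $\sigma(t)\lesssim\min\{t,T-t\}^{-2a}$. By Jensen's inequality,
\[
\Big|\varphi(t)-\int_0^Tk(v,t)\varphi(v)\,dv\Big|^2\le2\int_0^Tk(v,t)|\varphi(t)-\varphi(v)|^2dv+2\sigma(t)|\varphi(t)|^2 .
\]
By \eqref{sob}, the integral over $t\in[0,T]$ is $\lesssim\|\varphi\|_a^2$. The claim follows by duality. Hardy's inequality also gives $\|\Lambda\|\lesssim T^a$. The divergences thus contribute to $E|W|$ at most a constant times
\[
T^{-1/2}+h^{2H}T^{H-1}N\lesssim v_T(h)+h^{2H}N^2 .
\]

\emph{Step 3: the trace of $[e^+]-[q]$.} It vanishes in case (E), and also for $H=1/2$, where $q=0$ and $\tau_t(v)=0$ for $v>t$. Otherwise \eqref{bal} shows that
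\[
\int_\R\big(e^+(v,t)-q(v-t)\big)\gamma(v-s)\,dv=0\qquad\text{for }s<t .
\]
Only the missing range $v\notin[0,T]$ contributes. By \eqref{tau}, the trace is
\[
\lesssim\int_0^T\big(1+\min\{t,T-t\}\big)^{-1}dt\lesssim\log T .
\]

\emph{Step 4: the trace of $[1]-\kappa_h[\Lambda]$.} The times $t\notin[h,T-h]$ contribute $O(h)$. For the other times, $\Lambda(\cdot,t)-\Lambda_h(\cdot-t)$ has integral zero. So \eqref{tau} gives
\[
\tau_t(t)-\kappa_h\int_0^T\Lambda(v,t)\tau_t(v)\,dv=\int_0^tR_t(t-u)\nu(u)\,du+O(\Delta h^{2H-2}).
\]
Duhamel's formula, $J_{s,t}=e^{-\lambda(t-s)}I+\int_s^te^{-\lambda(t-v)}\nabla f(X_v)J_{s,v}\,dv$, implies
\[
\big|R_t(t-u)-e^{-\lambda u}\operatorname{div}f(X_t)\big|\lesssim e^{-(\lambda\wedge\mu)u}\,|\nabla f(X_t)|\int_{t-u}^t|\nabla f(X_v)|\,dv .
\]
The right side, integrated over $t\in[u,T]$, has mean at most $ue^{-(\lambda\wedge\mu)u}TN^2$. By \eqref{nu}, it contributes $\lesssim Th^{2H}N^2$. By \eqref{nu} again, the term linear in $f$ equals $-\operatorname{div}f(X_t)\int_t^\infty e^{-\lambda u}\nu(u)\,du$, and its integral over $t$ is $O(h^{2H})$. Collecting the four steps proves the lemma.
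\end{proof}

\begin{proof}[Proof of Theorem \ref{est} (i)]
In case (E), $T^{-1}\langle f,(1-q)f\rangle=F_T(b)$. By symmetry of $\Lambda$ and Proposition \ref{mom},
\[
0\le E\langle f,(1-\Lambda)f\rangle=\tfrac12\iint\Lambda(v,t)\,E|f_v-f_t|^2dv\,dt+O(h)\lesssim Th^{2H}+h,
\]
and the variable itself is nonnegative. The risk is therefore $\lesssim v_T(h)+h^{2H}+\Delta h^{2H-2}$. Each term is $\lesssim r_T$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{test} (i)]
Let $\delta=r_T^{1/(2\beta)}$ and $h=\eta\delta^{1/H}$ with $\eta\le1$. Then $v_T(h)\le C_\eta r_T$. Lemma \ref{key} and $Y_T=B_T+\int_0^Tf_t\,dt$ give
\begin{equation}\label{null}
E_b|S_T|\le C_\eta r_T+CN^2 .
\end{equation}
Under $P_{b_0}$ we have $N=0$, so the first error is at most $C_\eta/M$.

For $b\in\cB_\beta$, apply \eqref{conc} to the seminorm given by
\[
\cN(x)^2=\frac1T\langle x,(1-q)x\rangle+\Big|\frac1T\int_0^Tx_t\,dt\Big|^2 .
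\]
We check that $z^2\gtrsim\cE(f)$. For $H=1/2$ this follows from $V(r)\le4E|f(\bar X_0)|^2$. For $H>1/2$, put $w(r)=(1-|r|/T)_+$. At $x=f(\bar X)$, the first term of $\cN^2$ has mean
\[
\int q(r)\Big\{(1-w(r))E|f(\bar X_0)|^2+\tfrac12w(r)V(r)\Big\}dr\ge\tfrac14\int q(r)V(r)\,dr,
\]
and Lemma \ref{lq} applies.

Since $\langle f,(1-\Lambda)f\rangle\ge0$, Lemma \ref{key} gives
\[
S_T\ge\tfrac12\cN(f(X))^2-|B_T/T|^2-|W|\ge c_1\cE(f)-W',
\]
with $c_1\gtrsim1$, $W'\ge0$ and $EW'\lesssim v_T(h)+\eta^{2H}\delta^2N^2$.

Next, $\delta^2N^2\lesssim\cE(f)+r_T$. This is trivial for $\beta=1$. For $\beta>1$ it follows from Lemma \ref{coer}, because $\nabla f$ is H\"older, so replacing $X$ by $\bar X$ changes $N^2$ by $O(1/T)$. Hence $EW'\le C\eta^{2H}\cE(f)+C_\eta r_T$.

If $\|f\|_K\ge M\sqrt{r_T}$, then $\cE(f)\gtrsim M^2r_T$ by Lemma \ref{coer}. For large $M$, Markov's inequality gives
\begin{equation}\label{power}
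P_b(S_T\le Mr_T)\le P_b\big(W'\ge c_1\cE(f)/2\big)\le C\eta^{2H}+C_\eta M^{-2}.
\end{equation}
Choose first $\eta$ and then $M$.
\end{proof}

For the lower bounds, let $\psi$ be the gradient of a function in $C_c^\infty((0,1)^d)$, with $\|\psi\|_K=1$. Let $\cL$ be a finite set of positive integers, and put $\delta_l=2^{-l}$ and $h_l=\delta_l^{1/H}$. For $i=(l,j)$, with $l\in\cL$ and $j\in\{0,\dots,2^l-1\}^d$, define
\[
f_i(x)=\varepsilon\psi(2^lx-j),\qquad f_\xi=\sum_i\xi_if_i,
\]
where the $\xi_i$ are independent uniform signs. Write $P_0=P_{b_0}$, and let $\bar P$ be the average of $P_{b_0+f_\xi}$ over $\xi$.

\begin{lemm}\label{lKL}
Suppose that $H>1/2$ or $|\cL|=1$, that $T\ge1$, and that $\log(1/h_l)\le T$ for all $l\in\cL$. Then
\[
\KL(P_0\,\|\,\bar P)\lesssim\sum_{l\in\cL}w_l^2,\qquad w_l^2=\varepsilon^4h_l^{2-4H}\big(Th_l+T^2\delta_l^d\big).
\]
\end{lemm}

The term $T^2\delta_l^d$ comes from separate visits to the same cube, as it would for independent data. The term $Th_l$ comes from the duration of a single visit and does not involve $d$.

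\begin{proof}
Put $X_t=0$ for $t<0$, and $u_i(t)=\min\{1,(T+1-t)_+\}f_i(X_t)$. Then $u_i$ vanishes outside the set $I_i$ of times in $(0,T+1)$ at which $X$ lies in the open cube $2^{-l}(j+(0,1)^d)$.

\emph{Step 1: occupation of the cubes.} We show that, for fixed $0\le s<H$,
\begin{equation}\label{four}
\sum_jE_0\|u_{l,j}\|_s^4\lesssim w_l^2h_l^{4(a-s)}.
\end{equation}
By \eqref{sob}, $\|u_{l,j}\|_s^2\lesssim\varepsilon^2\int_{I_{l,j}}\Theta_t\,dt$, where $\Theta_t=1$ if $s=0$, and otherwise
\[
\Theta_t=\int_\R\min\big\{1,\ \delta_l^{-1}|X_t-X_v|+|t-v|\big\}^2\frac{dv}{|t-v|^{1+2s}} .
\]
With $A_{t,t'}=\{|X_t-X_{t'}|\le\sqrt d\,\delta_l\}$, it follows that
\[
\sum_j\|u_{l,j}\|_s^4\lesssim\varepsilon^4\iint_{[0,T+1]^2}\Theta_t\Theta_{t'}1_{A_{t,t'}}\,dt\,dt' .
\]

Under $P_0$, the coordinates of $X$ are independent copies of a centered Gaussian process. Decompose $X_t-X_v$ into a scalar multiple of $X_t-X_{t'}$ and an independent remainder. Conditioning on $A_{t,t'}$ decreases the fourth moment of the first part and does not affect the second. So $E_0[|X_t-X_v|^4\mid A_{t,t'}]\lesssim|t-v|^{4H}$, and Minkowski's inequality gives
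\[
E_0[\Theta_t^2\mid A_{t,t'}]^{1/2}\lesssim h_l^{-2s}.
\]

Let $t>t'$ and $\ell=1\wedge(t-t')$. The Wiener integrand of $X_t-X_{t'}$ is at least $e^{-\lambda}$ on $(t-\ell,t)$. Pairing it with a bump function on this interval shows that its $\cH$-norm is $\gtrsim\ell^H$. Thus $P_0(A_{t,t'})\lesssim\min\{1,\delta_l^d\ell^{-Hd}\}$, and
\begin{equation}\label{occ}
\sum_jE_0|I_{l,j}|^2\le\iint P_0(A_{t,t'})\,dt\,dt'\lesssim Th_l+T^2\delta_l^d .
\end{equation}
When $Hd\le1$, the last bound uses $\log(1/h_l)\le T$. This proves \eqref{four}.

\emph{Step 2: averaging over the signs.} By Girsanov's theorem for fractional Brownian motion \cite{NO}, there are a Brownian motion $\mathsf W$ and a deterministic causal linear operator $\mathcal K$ such that
\[
\log\frac{dP_{b_0+f_\xi}}{dP_0}=\xi\cdot M-\tfrac12\xi\cdot A\xi,
\]
where $M_i=\int_0^T\mathcal Kf_i(X)\cdot d\mathsf W$ and $A_{ii'}=\langle\mathcal Kf_i(X),\mathcal Kf_{i'}(X)\rangle$. Novikov's condition follows from Fernique's theorem: as $f_\xi$ is bounded and smooth, $\xi\cdot A\xi$ grows subquadratically in a H\"older norm of $X$.

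The norm $\|\mathcal K\varphi\|_{L^2(0,T)}$ is the Cameron--Martin norm of $\int_0^\cdot\varphi$ on $[0,T]$. It does not exceed the Cameron--Martin norm of any extension to $\R$. Therefore, pathwise and for every vector $y$,
\begin{equation}\label{A}
y\cdot Ay\lesssim\Big\|\sum_iy_iu_i\Big\|_a^2 .
\end{equation}

Tilt the law of $\xi$ by $e^{\xi\cdot M}$. The signs remain independent and have means $y_i=\tanh M_i$. Jensen's inequality under the tilted law gives
\[
\log\frac{d\bar P}{dP_0}\ge\sum_i\log\cosh M_i-\tfrac12\operatorname{tr}A-\tfrac12y\cdot Ay .
\]
Since $\log\cosh x\ge x^2/2-x^4/12$ and $E_0M_i^2=E_0A_{ii}$,
\[
\KL(P_0\,\|\,\bar P)\le\tfrac1{12}\sum_iE_0M_i^4+\tfrac12E_0[y\cdot Ay].
\]
The Burkholder--Davis--Gundy inequality, \eqref{A} and \eqref{four} give $\sum_jE_0M_{l,j}^4\lesssim w_l^2$.

Let $U_l=\sum_jy_{l,j}u_{l,j}$. For given $t$ and $v$, at most two indices $j$ have $u_{l,j}(t)\ne u_{l,j}(v)$. Hence $\|U_l\|_s^2\le2\sum_jM_{l,j}^2\|u_{l,j}\|_s^2$. By the Cauchy--Schwarz inequality and \eqref{four},
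\[
E_0\|U_l\|_s^2\lesssim w_l^2h_l^{2(a-s)}.
\]
Since $2a<H$, we obtain for $l\ge l'$
\[
E_0|\langle U_l,U_{l'}\rangle_a|\le E_0\big[\|U_l\|_0\|U_{l'}\|_{2a}\big]\lesssim w_lw_{l'}2^{-a(l-l')/H}.
\]
Summation and \eqref{A} give $E_0[y\cdot Ay]\lesssim\sum_lw_l^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{test} (ii)]
Let $\theta>0$ be small. If $H>3/4$, take the constant perturbation $f=\theta T^{H-1}(1,0,\dots,0)$. By self-similarity, $\KL(P_0\,\|\,P_{b_0+f})\lesssim\theta^2$, and Pinsker's inequality concludes.

Let $H\le3/4$. Put $\delta=r_T^{1/(2\beta)}$ and $\varepsilon=\theta\sqrt{r_T/|\cL|}$, with $\cL$ chosen as follows.
\begin{itemize}
\item If $H<3/4$, take the single level with $\delta\le\delta_l<2\delta$.
\item If $H=3/4$, choose $\omega\in(1/2,1)$ with $\omega(d-4/3)>4\beta$. Take all multiples $l$ of a large fixed integer $l_0$ with $\delta\le\delta_l\le\delta^\omega$. Then $|\cL|\asymp\log T$.
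\end{itemize}
In both cases Assumption \ref{A2} gives $T\delta_l^d\lesssim h_l$. Lemma \ref{lKL} then yields
\[
\KL(P_0\,\|\,\bar P)\lesssim\varepsilon^4T\sum_lh_l^{3-4H}\lesssim\theta^4 .
\]
The $C^\beta$ norm of $f_\xi$ is $\lesssim\varepsilon\sum_l\delta_l^{-\beta}\lesssim\theta$, so $b_0+f_\xi\in\cB_\beta$ for small $\theta$.

Each level of $f_\xi$ has squared norm $\varepsilon^2$ in $L^2(K)$. Since $\int\psi=0$, the scalar product of levels $l$ and $l'$ is $O(\varepsilon^22^{-|l-l'|})$. So for large $l_0$, every $\xi$ satisfies $\|f_\xi\|_K^2\ge\theta^2r_T/2$. By Pinsker's inequality, $\mathcal R_T(\theta\sqrt{r_T/2})\ge1-C\theta^2$ for large $T$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{est} (ii)]
Use the alternatives of the preceding proof with $\beta=1$; for $H>3/4$, $f_\xi$ is the constant $f$. Fix $\theta$ so that $P_0$ and $\bar P$ are within $1/10$ in total variation. Let $\Pi$ be the joint law of $(\xi,X)$, and put $\Xi=F_T(b_0+f_\xi)-F_T(b_0)$. It suffices to find $c>0$ such that $\Pi(|\Xi|\ge2cr_T)\ge3/4$ for large $T$. Indeed, every estimator then satisfies
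\[
P_0\big(|\tilde F-F_T(b_0)|\ge cr_T\big)+\Pi\big(|\tilde F-F_T(b_0+f_\xi)|\ge cr_T\big)\ge\tfrac34-\tfrac1{10}.
\]

If $H>3/4$, equation \eqref{SDE} gives $\Xi=-|f|^2-2f\cdot(B_T-X_T)/T$. So $\Xi/r_T$ has a nondegenerate normal limit, and the claim follows.

If $H\le3/4$, write
\[
\Xi=\frac1T\int_0^T|f_\xi(X_t)|^2dt+\sum_i\xi_iZ_i,\qquad Z_i=-\frac{2\lambda}T\int_0^Tf_i(X_t)\cdot X_t\,dt .
\]
For each $\xi$, Lemma \ref{coer} gives $E|f_\xi(\bar X_0)|^2\gtrsim\cE(f_\xi)\gtrsim\theta^2r_T$. Since $T^{2H-2}=o(r_T)$, \eqref{conc} shows that, for some $c>0$, the first term exceeds $3cr_T$ with probability tending to one.

For the second term, let $h_+$ and $h_-$ be the largest and smallest $h_l$. By \eqref{occ}, $E_0\sum_iZ_i^2\lesssim r_Th_+/T$. So for a large constant $C$, the event $\Omega_1=\{\sum_iZ_i^2\le Cr_Th_+/T\}$ has $\Pi$-probability at least $4/5$. Let $\Omega_2=\Omega_1\cap\{|\sum_i\xi_iZ_i|>cr_T\}$, and let $\Pi_0$ be the law under which $\xi$ is independent of $X\sim P_0$. Hoeffding's inequality gives
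\[
\Pi_0(\Omega_2)\le2\exp(-c'Tr_T/h_+).
\]
Proposition \ref{mom} gives $E\Theta_t\lesssim h_l^{-2a}$ for $s=a$ under every alternative. Hence, by \eqref{A} and the triangle inequality over the levels,
\[
\KL(\Pi\,\|\,\Pi_0)=\tfrac12E_\Pi[\xi\cdot A\xi]\lesssim Tr_Th_-^{-2a}.
\]
The entropy inequality now yields
\[
\Pi(\Omega_2)\le\frac{\KL(\Pi\,\|\,\Pi_0)+\log2}{\log(1/\Pi_0(\Omega_2))}=O(h_+h_-^{-2a}).
\]
This tends to zero, because $2a<1$ when there is one level, and $2a=1/2<\omega$ when $H=3/4$. The claim follows.
\end{proof}

\begin{proof}[Proof of Corollary \ref{comp}]
The lower bound is unchanged. Indeed, for $H\le3/4$ the perturbations are asymptotically orthogonal in $L^2(K)$ to the field $x$, since $\int\psi=0$. For $H>3/4$ they make a fixed nonzero angle with it.

For the upper bound, all earlier constants are uniform in $\lambda\in I$. Under the drift $-\lambda x$ we have $E|\bar X_0|^2=C_0\lambda^{-2H}$, with $C_0$ depending only on $d$ and $H$. Solve $C_0\hat\lambda^{-2H}=T^{-1}\int_0^T|X_t|^2dt$, project the solution onto $I$, and round it to a grid in $I$ of mesh $\sqrt{r_T}$. Use $S_T$ with this value of $\lambda$.

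By \eqref{conc}, $E_b(\hat\lambda-\lambda_b)^2\lesssim r_T$ for a deterministic $\lambda_b$, which is the true value under the null hypothesis. So, except with probability $O(k^{-2})$, $\hat\lambda$ is one of the $O(k)$ grid points within $k\sqrt{r_T}$ of $\lambda_b$. Under the null hypothesis, $N^2\lesssim k^2r_T$ at these points. A union bound in \eqref{null} and \eqref{power} bounds the total error by $Ck^{-2}+Ck\eta^{2H}+C_{k,\eta}/M$. Choose $k$, $\eta$ and $M$ in this order.
\end{proof}

\begin{proof}[Proof of Theorem \ref{bm}]
For $d\ge4\beta+4$ this is Theorem \ref{test}. Let $d<4\beta+4$, and take a dyadic $\delta\asymp T^{-2/(4\beta+d)}$. With one level and $\varepsilon=\theta\delta^\beta$, Lemma \ref{lKL} gives
\[
\KL(P_0\,\|\,\bar P)\lesssim\theta^4\delta^{4\beta}(T\delta^2+T^2\delta^d)\lesssim\theta^4,
\]
which proves the lower bound.

The upper bound is the classical projection argument. The process is now a reversible diffusion with spectral gap at least $\mu$ (see \cite{DR}). Its stationary density $p\propto e^{2U}$ satisfies $p\asymp1$ on $K$. For $t\ge1$, the transition laws from $x$ and $y$ are within $Ce^{-\mu t}|x-y|$ in total variation, by synchronous coupling followed by Girsanov's theorem on the last unit of time. Up to an exponentially small error, we may therefore treat the paths on $[T/4,T/2]$ and $[3T/4,T]$ as independent and stationary.

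Let $(\phi_j)$ be an orthonormal basis of the vector fields supported in $K$ that are polynomials of degree at most $\beta$ on each dyadic cube of side $\delta$. Let $\mathsf P$ be the projection onto their span. On each of the two time intervals, form the vector with entries $\frac4T\int\phi_j(X_t)\cdot dY_t$. Both vectors have a mean $\vartheta$ with $|\vartheta|=\|\mathsf P(fp)\|_K$. By the It\^o isometry and the spectral gap, their covariance matrices are $\lesssim T^{-1}I$. Their scalar product therefore has mean $|\vartheta|^2$ and variance
\[
\lesssim|\vartheta|^2/T+\delta^{-d}/T^2\asymp|\vartheta|^2/T+\delta^{4\beta}.
\]
Under the null hypothesis $\vartheta=0$. In general $\|f-\mathsf Pf\|_K\lesssim\delta^\beta$, so
\[
|\vartheta|\,\|f\|_K\ge\int_Kpf\cdot\mathsf Pf\ge c\|f\|_K^2-C\delta^\beta\|f\|_K .
\]
Reject when the scalar product exceeds $M\delta^{2\beta}$. By Chebyshev's inequality, the total error against $\|f\|_K\ge M\delta^\beta$ tends to zero as $M\to\infty$.
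\end{proof}

\end{document}
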